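# When SGD Smooths Like Brownian Motion: A Dimension-Free Spectral Gap for Least Squares with Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Langevin equation erases the fine structure of a probability density. Stochastic gradient descent (SGD) on a finite dataset only chooses among finitely many maps, and its stationary law can be singular. We study least squares with $\pm\sigma$ label noise and minibatches drawn with replacement, and show that non-commuting minibatch Hessians restore the smoothing. There is an absolute constant $c>0$ such that the following hold whenever $\eta\max_i|x_i|^2\le c$.

First, suppose that $d\ge3$ and that no hyperplane through the origin contains more than a tenth of the inputs. Then, for every batch size, the exact Fokker–Planck operator of SGD has essential spectral radius at most $1-c$ on a weighted Sobolev space. Outside that radius, its spectrum is exactly that of the moment matrices $\mathbb E[(I-\eta H)^{\otimes j}]$ on symmetric tensors.

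Second, the stationary law has a density on the span of the inputs even for overparameterized models. It suffices that there are at least three inputs, any three of them independent, and that either all inner products are positive, or the batch size is one and no two inputs are orthogonal.

No arithmetic condition is imposed on the data or on $\eta$. Both results come from a uniform spectral gap inequality for affine maps near the identity with arbitrary real coefficients. The constant $c$ is obtained by compactness and is not explicit.

## 1. Introduction

Statistical-physics descriptions of SGD are written in terms of a parameter density. For a nondegenerate Langevin equation this is harmless. Diffusion destroys rapid oscillations, and a discrete set of slow modes governs the approach to equilibrium.

Ignashin et al. (2026) argue that at finite learning rate one should discard the Brownian force and treat SGD as motion in a landscape that changes with each minibatch. They write the master equation for the density and extract its first two moments near a critical point. Discarding the Brownian force, however, also discards the reason for densities to behave well. One step of SGD contracts volume and branches finitely many times. Neither the existence of a stationary density nor the dominance of moment modes follows from this.

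The difficulty is real. With a constant Hessian and two-valued noise, the stationary law is a Bernoulli convolution, whose regularity depends on the arithmetic of $1-\eta$.

We show that for least squares with label noise, fluctuations of the Hessian remove this dependence. Their size does not matter, as long as sufficiently many of them fail to commute. The resulting estimates do not deteriorate with the dimension.

**Contributions.**

- **A dimension-free gap.** If $d\ge 3$ and each hyperplane through the origin holds at most a tenth of the inputs, fine structure decays at a rate per step bounded below by an absolute constant. This holds for all $\eta\le c/\max_i|x_i|^2$ (Theorem 1 and Corollary 1).
- **The exact relaxation spectrum.** In the same regime, all slower modes are moment modes. Smooth, rapidly decaying initial densities converge in total variation at rate $(1-\eta\lambda_{\min})^t$.
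- **A universal threshold for a density.** Under a weaker condition on the inputs, which allows overparameterization, the stationary law is absolutely continuous in the same range of $\eta$ (Theorem 2). This range is optimal up to the absolute constant.
- **A gap without arithmetic.** We prove a uniform high-frequency gap for a strongly irreducible tuple of real matrices near the identity together with one translation (Theorem 3).

## 2. Related Work

**Diffusion and Markov chain descriptions.** Langevin models of SGD were developed by Mandt, Hoffman and Blei (2017), among others. Dieuleveut, Durmus and Bach (2020) analyze constant-step SGD through Wasserstein contraction and moments. Wang et al. (2026) and Seo (2026) give quantitative Gaussian approximations. Estimates against Lipschitz test functions cannot distinguish a density from a singular measure, and Camuto et al. (2021) treat the invariant law as a fractal. The label-noise model is that of Blanc et al. (2020).

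**Absolute continuity for random affine maps.** Peres, Schlag and Solomyak (2000) survey the classical theory, including results for almost every parameter. Varjú (2019) and Kittle and Kogler (2024) obtain explicit absolutely continuous self-similar measures with algebraic coefficients.

The closest earlier work is Lindenstrauss and Varjú (2016). They deduce smoothness of self-similar measures from a high-frequency operator bound, assuming that the rotation parts have a spectral gap. We follow their passage from an operator bound to regularity. The gaps of Bourgain and Gamburd (2008) and of Boutonnet, Ioana and Salehi Golsefidy (2017) require algebraic entries.

**Sources of the method.** Excluding almost invariant measures near the trivial character is the approach of Burger (1991) and Shalom (1999) to relative property (T). We use Thom's (2013) almost laws to handle unitary representations, an idea taken from the proof of Breuillard's height gap theorem by Chen, Hurtado and Lee (2021). Absorbing traces into Capelli polynomials is due to Razmyslov and Zubrilin. Lemma 2 adapts Furstenberg's lemma on invariant projective measures. Passing from small entropy to almost invariant square roots is also a known device (Nevo, 2003).

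**Positioning of this work.** We assume neither a gap for the linear parts nor a Diophantine condition, and the maps need not be conformal. The constants in Theorem 3 are uniform over all admissible tuples. This lets us apply it to three inputs at a time and then average, which removes the dimension.

## 3. Setup and Problem Formulation

**SGD with label noise.** Let $x_1,\dots,x_N$ be nonzero inputs with labels $y_1,\dots,y_N\in\mathbb R$. The component of the parameter orthogonal to all inputs never moves, so we identify their span with $\mathbb R^d$.

At each step we draw independent uniform indices $i_1,\dots,i_B$ and independent fair signs $\zeta_1,\dots,\zeta_B$. With $\sigma>0$ and $\tau=\eta/B$, the update is
$$
w_{t+1}=w_t-\tau\sum_{a=1}^B\big(\langle x_{i_a},w_t\rangle-y_{i_a}-\sigma\zeta_a\big)x_{i_a}.
$$
This is a random affine map $g(w)=Aw+b$, where
$$
A=I-\eta H,\qquad H=\frac1B\sum_a x_{i_a}x_{i_a}^{\top}.
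$$
At an interpolating point the gradient covariance is $(\sigma^2/B)\,\mathbb EH$. Thus the noise–curvature relation assumed by Ignashin et al. holds exactly there.

Put $\Lambda=\max_i|x_i|^2$, and let $\lambda_{\min}>0$ be the least eigenvalue of $\mathbb EH$. Throughout, $0<\eta\Lambda\le1/2$, so that
$$
(1-\eta\Lambda)I\preceq A\preceq I,\qquad \det A\ge1-\eta\Lambda. \tag{1}
$$
We have $\mathbb E|Av|^2\le(1-\eta\lambda_{\min})|v|^2$. Hence there is a unique stationary law $\mu$, and every initial law with finite second moment converges to it in $W_2$.

**Probabilistic description.** The density obeys $p_{t+1}=\mathcal Pp_t$, where
$$
\mathcal Pp=\mathbb E\big[(\det A)^{-1}\,p\circ g^{-1}\big].
$$
This is the discrete Fokker–Planck operator, with no truncation in $\eta$. Write $e(y)=e^{2\pi iy}$ and $\hat p(\xi)=\int e(\langle w,\xi\rangle)p(w)\,dw$. We use the Hilbert space $\mathcal H^{s,\ell}$ with norm
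$$
\|p\|_{\mathcal H}^2=\big\||\xi|^s\hat p\big\|_2^2+\big\||w|^\ell p\big\|_2^2+\|p\|_2^2 .
$$
Let $\mathsf S_j$ be the restriction of $\mathbb E[A^{\otimes j}]$ to symmetric tensors, with $\mathsf S_0=1$. We write $\|y\|_{\mathbb Z}$ for the distance from $y$ to the nearest integer. The total variation norm is normalized to agree with the $L^1$ norm on densities.

**Measuring non-commutativity.** Draw all but the first member of a minibatch, and set
$$
P=I-\tau\sum_{a\ge2}x_{i_a}x_{i_a}^\top .
$$
For $B=1$ this is $P=I$. Draw three independent uniform inputs $X_1,X_2,X_3$ as candidates for the remaining place. Call the draw *linked* if these three vectors are linearly independent and
$$
\langle X_1,P^{-1}X_2\rangle\ne0,\qquad \langle X_1,P^{-1}X_3\rangle\ne0 .
$$
Define
$$
\theta_*=\mathbb P(\text{linked}),\qquad 
\theta=\inf_{\xi\ne0}\mathbb P\big(\text{linked and }\langle X_1,\xi\rangle\ne0\big).
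$$
These numbers record only whether certain quantities vanish. They involve no lower bound on angles or eigenvalues.

## 4. Main Theoretical Results and Analysis

**Spectrum of the Fokker–Planck operator.**

**Theorem 1 (Dimension-free gap and exact spectrum).** *There is an absolute constant $c>0$ with the following property. Suppose that $s>0$ and $(s+1)\eta\Lambda\le c\theta$. For all sufficiently large $\ell$, the operator $\mathcal P$ is bounded on $\mathcal H^{s,\ell}$, and:*

1. *Its essential spectral radius is at most $1-c\theta$.*
2. *In $\{|z|>1-c\theta\}$, its spectrum is the union of the spectra of $\mathsf S_0,\mathsf S_1,\mathsf S_2,\dots$, with the same algebraic multiplicities.*
3. *The stationary law has a density $p_\infty\in\mathcal H^{s,\ell}$. Every probability density $p_0\in\mathcal H^{s,\ell}$ satisfies*
$$
\|p_t-p_\infty\|_{\mathcal H}\le C\,(1-\eta\lambda_{\min})^t\,\|p_0\|_{\mathcal H},
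$$
*with $C$ independent of $t$ and $p_0$.*

The proof is in Appendix C. In an overparameterized model, a direction can be orthogonal to all inputs but one, and then $\theta\le1/N$. For the existence of a density, $\theta_*$ is enough.

**Theorem 2 (Universal threshold for a density).** *There is an absolute constant $c>0$ with the following property. Suppose that the inputs cannot be split into two nonempty, mutually orthogonal families. If $\eta\Lambda\le c\theta_*$, then $\mu$ is absolutely continuous on $\mathbb R^d$.*

The proof is in Appendix D.

**Corollary 1 (Explicit conditions on the data).** *Let the labels and $\sigma>0$ be arbitrary.*

*(a) Suppose that $d\ge3$ and that every hyperplane through the origin contains at most $N/10$ inputs. Then $\theta_*\ge\theta\ge1/2$ for every batch size.*

*(b) Suppose that $N\ge3$ and that any three inputs are linearly independent. Suppose also that either all $\langle x_i,x_j\rangle$ are positive, or $B=1$ and all are nonzero. Then $\theta_*\ge2/9$ and $\theta\ge2/(9N)$.*

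*In both cases $\mu$ has a density for every $\eta\le 2c/(9\Lambda)$, with $c$ as in Theorem 2.*

*Proof.* For (a), exclude the five events
$$
X_1\perp\xi,\quad X_2\in\mathbb RX_1,\quad X_3\in\operatorname{span}(X_1,X_2),\quad X_2\perp P^{-1}X_1,\quad X_3\perp P^{-1}X_1 .
$$
Each has probability at most $1/10$.

For (b), a draw is linked exactly when its three indices are distinct. In the positive case this follows by expanding $P^{-1}$ as a geometric series. So $\theta_*\ge2/9$. Every $\xi\ne0$ has a nonzero inner product with some input, so $\theta\ge\theta_*/N$.

In neither case can the inputs split into orthogonal families. ∎

Case (a) includes any $N\ge10d$ inputs in general position. Case (b) includes generic overparameterized data at batch size one.

**Implications.**

- **Separation of time scales.** In case (a), the relaxation time is $1/(\eta\lambda_{\min})$ steps. The remainder after removing the moment modes has an asymptotic decay time of $O(1)$ steps.
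- **Completeness of the moment description.** For any $r>1-c\theta$, the density $p_t$ is a finite sum of modes $\lambda^t\times(\text{polynomial in }t)$, with $\lambda\in\bigcup_j\operatorname{spec}\mathsf S_j$, plus $O(r^t)$ in $\mathcal H^{s,\ell}$. The factor $1-2\eta\lambda_i+\eta^2\mathbb E\tilde H_{ii}^2$ of Ignashin et al. is a diagonal entry of $\mathsf S_2$.
- **Optimal order of the threshold.** Take $B=1$, inputs of equal norm, and $\eta=1/\Lambda$. Every step lands on one of at most $2N$ hyperplanes, so the stationary law is singular.

**Toy example.** Take $d\ge3$ orthonormal inputs, zero labels and $B=1$. When selected, a coordinate is updated by $w\mapsto(1-\eta)w\pm\eta\sigma$. Its stationary law is a Bernoulli convolution, and $\theta_*=0$. Whether this law has a density for every small $\eta$ is a long-standing question that, to our knowledge, is still open.

Now perturb the inputs slightly so that no two are orthogonal. Corollary 1(b) gives a density for every $\eta\le2c/(9\Lambda)$. This range does not shrink as the perturbation tends to zero or as $d$ grows.

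**The underlying inequality.** A matrix group is *strongly irreducible* on $\mathbb C^k$ if it preserves no finite union of nonzero proper subspaces. For $M\in GL_k(\mathbb R)$, put $K_M\varphi=|\det M|^{1/2}\varphi\circ M$.

**Theorem 3 (Uniform gap for affine maps).** *For all $k\ge2$ and $r\ge1$ there are $\beta_0>0$ and $C_0<\infty$ with the following property. Let $M_1,\dots,M_r\in GL_k(\mathbb R)$ satisfy $\|M_i-I\|\le\beta\le\beta_0$ and generate a group that is strongly irreducible on $\mathbb C^k$. Let $u\in\mathbb R^k\setminus\{0\}$. Then there is $R<\infty$ such that every nonnegative $\varphi\in L^2(\mathbb R^k)$ satisfies*
$$
\int_{|\xi|\ge R}\varphi^2\le C_0\Big(\sum_{i}\|K_{M_i}\varphi-\varphi\|_2^2+\int\|\langle u,\xi\rangle\|_{\mathbb Z}^2\,\varphi^2+\beta\|\varphi\|_2^2\Big).
$$

Only $R$ depends on the matrices and on $u$. We apply the theorem with $k=3$ and $r=2$.

The idea is as follows. Label noise damps a frequency $\xi$ unless $\langle u,\xi\rangle$ is close to an integer. Suppose a distribution of such resonant frequencies is almost invariant under the matrices. We construct a universal polynomial $\Delta$ in their entries and show that resonance passes from $u$ to small integer multiples of $\Delta^Ju$, up to a fixed scalar factor, with no loss as $J$ grows. Near the identity $0<|\Delta|<1$, so these vectors reach the scale $1/|\xi|$. At that scale resonance is impossible. Appendix A gives the proof.

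## 5. Limitations

The results concern quadratic losses, sampling with replacement and fresh label noise. The label noise supplies the translation required by Theorem 3, and the proof does not cover fixed labels.

The constant $c$ is not effective. The frequency $R$, the weight $\ell$ and the prefactor $C$ depend on the problem. For overparameterized data, Corollary 1 gives Theorem 1 only when $\eta\Lambda$ is of order $1/N$, although Theorem 2 keeps its universal range. For large batches, the range $\eta\le c/\Lambda$ can be much smaller than the stable range.

## 6. Conclusion

For least squares with label noise, a fluctuating landscape can do the work that a Langevin model assigns to Brownian motion. Under the conditions of Corollary 1, non-commuting Hessians produce a stationary density throughout a universal range of learning rates. Under condition (a) they also produce a universal gap, and the moment recursions account for every slower mode of the exact master equation.

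## Appendix A. Proof of the uniform gap

The notation of this appendix is independent of the SGD setting. Fix $k\ge2$, and put $n=k^2$ and $m=2n+1$. We use three published results.

- **Almost laws** (Thom, 2013). For each $\varepsilon>0$ there is a nontrivial word $\mathsf w$ in the free group on two letters such that $\|\mathsf w(U,V)-I\|\le\varepsilon$ for all $U,V\in U(k)$.
- **Shirshov's theorem**, with the Amitsur–Levitzki identity (see Drensky and Formanek, 2004). Suppose an algebra of $k\times k$ matrices over a commutative ring is finitely generated over a ring of scalars $T$. If all words of length at most $2k$ in its generators are integral over $T$, it is a finite $T$-module.
- **Matrix invariants** (Artin, 1969; Procesi, 1976). The algebra of conjugation-invariant polynomial functions on $SL_k(\mathbb C)^m$ is generated by the traces of finitely many words. Each homomorphism from it to $\mathbb C$ is evaluation at a tuple generating a completely reducible group.

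### A.1 Two universal polynomials

We work with scalar and matrix-valued polynomial functions on the irreducible variety $SL_k(\mathbb C)^m$. Let $h_1,\dots,h_m$ be the coordinate matrices, and let $\Gamma$ be the group they generate. Put $\operatorname{Tr}=k\operatorname{tr}$. For $g\in\Gamma$, write
$$
F_g(t)=\det(t-g)^k=\sum_{l=0}^ne_l(g)t^l .
$$
Here $e_n=1$ and $e_0=\pm1$. The functions $\operatorname{Tr}(g^j)$, $j\in\mathbb Z$, are the power sums of the roots of $F_g$. They are therefore integer polynomials in the $e_l(g)$.

For $\mathcal J\subset\{1,\dots,m\}$ of size $n$, let $D_{\mathcal J}$ and $(a_{ij})$ be the determinant and adjugate of $(\operatorname{Tr}h_ih_j)_{i,j\in\mathcal J}$. For every matrix $Y$,
$$
n\sum_{i,j\in\mathcal J}a_{ij}\,h_iYh_j=D_{\mathcal J}\operatorname{Tr}(Y)\,I. \tag{2}
$$
Where $D_{\mathcal J}\ne0$, this is the identity $\sum_i v_iYv_i^*=\operatorname{tr}(Y)I$ for bases that are dual under the trace form. It extends everywhere by density.

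**The polynomial $\Psi$.** Let
$$
\operatorname{Cap}(x_1,\dots,x_n;y_0,\dots,y_n)=\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\,y_0x_{\pi(1)}y_1\cdots x_{\pi(n)}y_n .
$$
Its values on the matrix ring $\mathbb Z[\Gamma]$ additively generate a two-sided ideal $\mathcal I$. Left multiplication by $t-g$ on $k\times k$ matrices has determinant $F_g(t)$. By alternation,
$$
\operatorname{Cap}\big((t-g)x_1,\dots,(t-g)x_n;y\big)=F_g(t)\operatorname{Cap}(x;y).
$$
Comparing coefficients gives $e_l(g)\mathcal I\subset\mathcal I$. Define
$$
\Psi=D_{\{1,\dots,n\}}\operatorname{Tr}\operatorname{Cap}(h_1,\dots,h_n;h_{n+1},\dots,h_m).
$$
By (2), $\Psi I\in\mathcal I$.

**The polynomial $\Delta$.** Take an almost law $\mathsf w$ with $\varepsilon=1/(2n)$, and set
$$
\Delta_0=n!\,\prod_{\mathcal J}D_{\mathcal J}\cdot\Big(\operatorname{Tr}\big(\mathsf w(h_1,h_2)h_3\big)-\operatorname{Tr}h_3\Big)^{s}.
$$
The last bracket has modulus at most $1/2$ on $SU(k)^m$. Fix $s\ge1$ so large that $|\Delta_0|\le1/4$ there.

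Given a finite set $\mathsf G\subset\Gamma$, list the functions $e_l(g)$, for $g\in\mathsf G$ and $0<l<n$, as $z_1,\dots,z_p$. Give $z_a=e_l(g)$ the weight $K_a=4^{l(n-l)}$. Put $T=\mathbb Z[z_1,\dots,z_p]$ and $\mathcal M=T[\Gamma]$. The properties of $\mathcal I$ give
$$
\Psi\mathcal M\subset\mathbb Z[\Gamma]. \tag{3}
$$

**Lemma 1.** *One can choose $\mathsf G$ and a power $\Delta$ of $\Delta_0$ such that:*

1. *$T$ contains every $\operatorname{Tr}h_ih_j$, and $\Delta\in n!\,D_{\mathcal J}T$ for every $\mathcal J$.*
2. *$\mathcal M$ is generated as a $T$-module by finitely many elements $b_i$, one of which is $I$.*
3. *There are integers $Q_0\ge1$ and $c_\alpha$, almost all zero, with*
$$
Q_0\Delta=\sum_\alpha c_\alpha z^\alpha,\qquad \sum_\alpha|c_\alpha|K^\alpha\le Q_0/4. \tag{4}
$$

*Proof.* The first assertion holds for all large $\mathsf G$. So does the second, by Shirshov's theorem and $F_g(g)=0$.

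For large $\mathsf G$, the algebra $\mathbb C[z]$ is the full algebra of invariants. Let $Y_{\mathsf G}$ be the set of its homomorphisms to $\mathbb C$ at which $|z_a|\le K_a$ for all $a$. These sets are compact and decrease as $\mathsf G$ grows.

A point of their intersection comes from a completely reducible group with bounded traces. The trace form is nondegenerate on the semisimple algebra spanned by that group. The group is therefore bounded, hence conjugate into $SU(k)$. So $|\Delta_0|\le1/4$ on the intersection, and we can fix $\mathsf G$ with $|\Delta_0|\le1/2$ on $Y_{\mathsf G}$.

Equip $\mathbb C[z]$ with the submultiplicative seminorm
$$
\|f\|=\inf\Big\{\sum|c_\alpha|K^\alpha:\ f=\sum c_\alpha z^\alpha\Big\}.
$$
Its continuous homomorphisms to $\mathbb C$ lie in $Y_{\mathsf G}$. Gelfand's spectral radius formula, applied in the completion, gives a power $\Delta$ of $\Delta_0$ with $\|\Delta\|<1/4$.

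The condition $\Delta=\sum c_\alpha z^\alpha$ is a linear system defined over $\mathbb Q$. We may therefore take real parts of the coefficients and approximate them by a rational solution. Clearing denominators gives (4). ∎

### A.2 Invariant random seminorms

Let $\mathcal Q$ be the set of functions $q:\mathcal M\to[0,\infty)$ such that
$$
q(0)=0,\qquad q(x-y)\le q(x)+q(y),\qquad q(z_ax)\le K_aq(x).
$$
Put $|q|=\max_iq(b_i)$. For $f\in T$ and $x\in\mathcal M$ we have $q(fx)\le C_fq(x)$ and $q(x)\le C_x|q|$, uniformly in $q$. Hence $\mathcal Q_1=\{|q|=1\}$ is compact and metrizable under pointwise convergence.

The group $\Gamma$ acts by $(\gamma q)(x)=q(x\gamma)$, and $|\gamma q|\le C_\gamma|q|$. After normalization, this is a continuous action on $\mathcal Q_1$.

**Lemma 2.** *Let $\lambda$ be a $\Gamma$-invariant probability measure on $\mathcal Q_1$. For $\lambda$-almost every $q$,*
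$$
\lim_{j\to\infty}K_a^{-j}q(z_a^j\Delta x)=0\qquad\text{for all $a$ and all $x\in\mathcal M$}.
$$

*Proof.* Fix $z=z_a=e_l(g)$ and $K=K_a$. Put $\rho=4^{2l-n}$ and $F=F_g$.

*Step 1: a one-sided bound on traces.* Apply Birkhoff's theorem to the bounded function $q\mapsto\log|gq|$. For almost every $q$ and every $i$, the limit
$$
\lim_{j\to\pm\infty}\tfrac1j\log|g^jh_iq|
$$
exists and is the same in both directions. There are $2n+1$ indices. So there is a set $\mathcal J$ of $n$ indices whose limits are all at most $\log\rho$ (case 1), or all at least $\log\rho$ (case 2).

Fix $x$ and put $y=D_{\mathcal J}x$. Apply (2) with $Y=g^{\pm j}$, and multiply on the left by $x$. For $j\ge0$ we obtain
$$
q\big(\operatorname{Tr}(g^j)y\big)\le C(1.05\rho)^j\ \text{ in case 1},\qquad 
q\big(\operatorname{Tr}(g^{-j})y\big)\le C(1.05/\rho)^j\ \text{ in case 2}. \tag{5}
$$

*Step 2: inverting $z$.* Let $\bar q(x)=\lim_jK^{-j}q(z^jx)$, a decreasing limit. Then $\bar q\in\mathcal Q$, $\bar q\le q$ and $\bar q(zx)=K\bar q(x)$. Thus $\bar q$ extends to $\mathcal M[1/z]$.

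Put $\rho'=1.1\rho$ in case 1 and $\rho'=\rho/1.1$ in case 2. For a formal series with coefficients in $\mathcal M[1/z]$, set $\|\sum_jV_jt^j\|=\sum_j\bar q(V_j)\rho'^{\,j}$.

Write $F(t)=zt^l(1+E(t))$. Since
$$
4^{i(n-i)-l(n-l)}\rho^{i-l}=4^{-(i-l)^2},
$$
multiplication by the Laurent polynomial $E$ has norm at most $2\sum_{i\ge1}4^{-i^2}1.1^i<0.6$.

*Step 3: comparing constant terms.* In the two cases, put respectively
$$
V(t)=\sum_{j\ge0}\operatorname{Tr}(g^j)t^{-j}y,\qquad V(t)=-\sum_{j\ge1}\operatorname{Tr}(g^{-j})t^jy .
$$
By (5), $\|V\|<\infty$. Newton's identities give $FV=tF'y$, which is equivalent to $(1+E)(V-ly)=tE'y$. Hence, for every $J$,
$$
V-ly=\sum_{i<J}(-E)^i\,tE'y+(-E)^J(V-ly).
$$
Each $E^itE'=t(E^{i+1})'/(i+1)$ has zero constant term. The norm of the last term tends to zero. Therefore $\bar q(V_0-ly)=0$.

This says that $\bar q((n-l)y)=0$ in case 1 and $\bar q(ly)=0$ in case 2. Since $0<l<n$ and $\Delta\in n!D_{\mathcal J}T$, we get $\bar q(\Delta x)=0$. ∎

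### A.3 Propagation of resonance

For an additive character $\chi:\mathcal M\to\mathbb R/\mathbb Z$, define
$$
q_\chi(x)=\sup_\alpha K^{-\alpha}\|\chi(z^\alpha x)\|_{\mathbb Z},\qquad \omega(\chi)=|q_\chi|.
$$
Then $q_\chi\in\mathcal Q$. Put $(\gamma\chi)(x)=\chi(x\gamma)$ and $(\Delta\chi)(x)=\chi(\Delta x)$. These two operations commute. Fix $L\ge1$ such that $q(\Delta x)\le Lq(x)$ and $|h_i^{\pm1}q|\le L|q|$ on $\mathcal Q$.

Call a sequence of probability measures on characters *almost invariant* if $\|(h_i)_*\nu-\nu\|_{TV}\to0$ for every $i$. We omit the sequence index.

**Lemma 3.** *Suppose that, along an almost invariant sequence, $\omega>0$ almost surely and $\omega\to0$ in probability. Then*
$$
\nu\{\omega(\Delta\chi)>\omega(\chi)/4\}\to0 .
$$

*Proof.* Suppose that $\omega(\Delta\chi)>\omega(\chi)/4$. Choose $\alpha$ and $i$ such that $\omega(\Delta\chi)=K^{-\alpha}\|v\|_{\mathbb Z}$, where $v=\chi(\Delta z^\alpha b_i)$. By the choice of $L$ and by (4),
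$$
\|v\|_{\mathbb Z}\le LK^\alpha\omega(\chi),\qquad \|Q_0v\|_{\mathbb Z}\le Q_0K^\alpha\omega(\chi)/4 .
$$
If $Q_0LK^\alpha\omega(\chi)\le1/2$, then $\|Q_0v\|_{\mathbb Z}=Q_0\|v\|_{\mathbb Z}$. This would give $\omega(\Delta\chi)\le\omega(\chi)/4$. Hence $K^\alpha>1/(2Q_0L\omega(\chi))$.

Fix $j$. If $\omega(\chi)$ is small enough, some $\alpha_a$ is at least $j$. Then $q_\chi(z_a^j\Delta b_i)\ge K_a^j\omega(\Delta\chi)$, so $q_\chi/\omega(\chi)$ lies in the closed set
$$
Z_j=\Big\{q\in\mathcal Q_1:\ \max_{a,i}K_a^{-j}q(z_a^j\Delta b_i)\ge\tfrac14\Big\}.
$$

Along any subsequence, the laws of $q_\chi/\omega(\chi)$ have a further subsequence that converges weakly. Its limit $\lambda$ is $\Gamma$-invariant. By the portmanteau theorem, the upper limit of the probability in question is at most $\lambda(Z_j)$, for every $j$. The sets $Z_j$ decrease, and their intersection is $\lambda$-null by Lemma 2. ∎

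Iterating Lemma 3 would accumulate errors. The next lemma avoids this by selecting the level at random.

**Lemma 4.** *Suppose that $\omega\to0$ in probability along an almost invariant sequence. Then $2^J\omega(\Delta^J\chi)\to0$ in probability, for every accompanying sequence of integers $J\ge0$.*

*Proof.* Put $Y_j=2^j\omega(\Delta^j\chi)$. Suppose that, along a subsequence, $\nu(Y_J\ge\delta)\ge\delta>0$. We may assume $J\ge1$. Let $\kappa\to0$ so slowly that $\omega^\kappa/\kappa^2\to0$ in probability.

If $Y_J>0$, then $Y_j>0$ for all $j\le J$. In that case define
$$
W_j=Y_j^{-\kappa},\qquad Z=\kappa^{-2}(1+W_J)+\sum_{j<J}W_j,\qquad \pi_j=W_j/Z\quad(0\le j<J).
$$
If $Y_J=0$, put $\pi_j=0$. Consider the subprobability measure
$$
\nu'=\sum_{j<J}(\Delta^j)_*(\pi_j\nu).
$$

*Its mass stays bounded below.* On $\{Y_J\ge\delta\}$, the first term of $Z$ is $O(\kappa^{-2})$, while $\kappa^2W_0\to\infty$ in probability. So the lower limit of the mass is at least $\delta$.

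*It is almost invariant.* A generator changes each $W_j$ by a factor in $[L^{-\kappa},L^\kappa]$. Hence
$$
\|(h_i)_*\nu'-\nu'\|_{TV}\le\|(h_i)_*\nu-\nu\|_{TV}+L^{2\kappa}-1\to0 .
$$

*It is concentrated where $\omega$ is small.* For fixed $a>0$, the bound $Z\ge\kappa^{-2}$ gives
$$
\nu'(\omega>a)\le\kappa^2a^{-\kappa}\sum_{j\ge0}2^{-\kappa j}=O(\kappa).
$$

Thus Lemma 3 applies to the normalization of $\nu'$. Put $\psi(\chi)=\log\big(2\omega(\Delta\chi)/\omega(\chi)\big)$. This function is at most $\log 2L$ everywhere, and at most $-\log2$ outside a set of vanishing measure. Therefore
$$
\limsup\int\psi\,d\nu'\le-\delta\log2 .
$$

On the other hand, $W_{j+1}=W_je^{-\kappa\psi(\Delta^j\chi)}\ge W_j\big(1-\kappa\psi(\Delta^j\chi)\big)$. Summing over $j<J$ gives
$$
\sum_{j<J}\pi_j\,\psi(\Delta^j\chi)\ge\frac{W_0-W_J}{\kappa Z}\ge-\kappa .
$$
So $\int\psi\,d\nu'\ge-\kappa\to0$, a contradiction. ∎

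Given real matrices $M_i$ and a vector $u$, call a probability measure $\nu$ on $\mathbb R^k$ *$\varepsilon$-resonant* for them if
$$
\max_i\|(M_i)_*\nu-\nu\|_{TV}\le\varepsilon,\qquad \int\|\langle u,\xi\rangle\|_{\mathbb Z}\,d\nu\le\varepsilon .
$$

**Proposition 1 (Propagation).** *For each $\delta>0$ there is $\varepsilon=\varepsilon(k,\delta)>0$ with the following property. If $\nu$ is $\varepsilon$-resonant for $h\in SL_k(\mathbb R)^m$ and $u\in\mathbb R^k$, then*
$$
\int\big\|Q\,\Psi(h)\Delta(h)^J\langle u,\xi\rangle\big\|_{\mathbb Z}\,d\nu\le\delta
$$
*for all integers $J\ge0$ and $|Q|\le2^J$.*

*Proof.* Take a sequence of counterexamples with $\varepsilon\to0$. Send $\xi$ to the character
$$
\chi_\xi(x)=\Psi(h)\langle u,x(h)\xi\rangle \bmod 1 .
$$
This map is equivariant, so the image measures are almost invariant.

For fixed $x\in\mathcal M$, (3) gives a finite integer combination $\Psi x=\sum n_\gamma\gamma$ that does not depend on the point $h$. Writing $|\gamma|$ for word length,
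$$
\int\|\chi_\xi(x)\|_{\mathbb Z}\,d\nu\le\sum|n_\gamma|(1+|\gamma|)\,\varepsilon\to0 .
$$
Since $K^{-\alpha}\to0$ as $|\alpha|\to\infty$, it follows that $\omega\to0$ in probability.

The integrand in the statement is at most $2^J\omega(\Delta^J\chi_\xi)$, because $I$ is among the $b_i$. It is also at most $1/2$. Lemma 4 now gives a contradiction. ∎

### A.4 Proof of Theorem 3

**Step 1: short words with $\Psi\Delta\ne0$.** Let $\mathbf G$ be the identity component of the Zariski closure of $\langle M_1,\dots,M_r\rangle$. Strong irreducibility makes $\mathbf G$ irreducible. Hence $\mathbf S=[\mathbf G,\mathbf G]$ is a connected, semisimple, irreducible subgroup of $SL_k(\mathbb C)$. By Burnside's theorem it spans all matrices.

No factor of $\Psi\Delta$ vanishes identically on $\mathbf S^m$:

- For $D_{\mathcal J}$, choose a basis of matrices inside $\mathbf S$.
- For the almost-law factor, $\mathbf S$ contains a nonabelian free group. So we can choose $\mathsf w(h_1,h_2)\ne I$, and then choose $h_3$ by spanning.
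- For $\operatorname{Tr}\operatorname{Cap}$, multilinearity allows arbitrary matrices. List the matrix units as $x_a=E_{i_aj_a}$. Take $y_0=E_{1i_1}$, $y_n=E_{j_n1}$ and $y_a=E_{j_ai_{a+1}}$ otherwise. Then $\operatorname{Cap}=E_{11}$.

Since $\mathbf S^m$ is an irreducible variety, $\Psi\Delta$ does not vanish identically on it. The commutator subgroup of $\langle M_i\rangle\cap\mathbf G$ is Zariski dense in $\mathbf S$. Hence there are $m$ words in the commutator subgroup of the free group whose values $h$ at $(M_i)$ satisfy $\Psi(h)\Delta(h)\ne0$.

Each $m$-tuple of such words turns $\Psi\Delta$ into a regular function on $GL_k^r$. By Hilbert's basis theorem, finitely many of these functions have the same common zeros as all of them. So the words can be taken from a finite list depending only on $k$ and $r$.

Finally, $\Delta(I,\dots,I)=0$. We can therefore choose $\beta_0\le1/2$ so that $|\Delta(h)|\le1/2$ for every tuple in the list.

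**Step 2: no resonance on distant annuli.** We claim that there is $\varepsilon=\varepsilon(k,r)>0$ with the following property. For all $\rho$ beyond some $R_0$, which may depend on $(M_i)$ and $u$, no $\varepsilon$-resonant measure is supported on $\{\rho\le|\xi|\le2\rho\}$.

Let $\nu$ be such a measure. By irreducibility, $\mathbb R^k$ has a basis $u_j=\gamma_j^\top u$, where the $\gamma_j$ are words of length less than $k$. Then $\nu$ is $C(k,r)\varepsilon$-resonant for $h$ and each $u_j$. Choose $\varepsilon$ so that Proposition 1 applies with $\delta=1/(8k(k+1))$.

Write $\Psi$ and $\Delta$ for their values at $h$. Let $J\ge0$ be least such that
$$
2\rho\,|\Psi\Delta^J|\sum_j|u_j|\le\delta .
$$
As $\rho\to\infty$, we have $J\to\infty$, while $\rho|\Delta|^J$ stays bounded below.

For a coordinate vector $v$, write $v/(4\rho)=\Psi\Delta^J\sum_js_ju_j$. The $s_j$ stay bounded, so their nearest integers have modulus at most $2^J$ for large $\rho$. Rounding changes the pairing with $\xi$ by at most $\delta$. Also $|\langle v,\xi\rangle|/(4\rho)\le1/2$ on the annulus. Proposition 1 thus gives
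$$
\int\frac{|\langle v,\xi\rangle|}{4\rho}\,d\nu\le(k+1)\delta .
$$
Summing over the $k$ coordinate vectors yields $1/4\le1/8$. This contradiction proves the claim.

**Step 3: summing over annuli.** Let $\mathcal D(\varphi)$ be the sum of the first two terms in the bracket of Theorem 3. Let $1_\rho$ be the indicator of the annulus, and put $\varphi_\rho=1_\rho\varphi$.

If $\varphi_\rho\neq0$, then by Cauchy–Schwarz the measure $\varphi_\rho^2\,d\xi/\|\varphi_\rho\|_2^2$ is resonant with parameter $2\mathcal D(\varphi_\rho)^{1/2}/\|\varphi_\rho\|_2$. Step 2 therefore gives
$$
\mathcal D(\varphi_\rho)\ge\tfrac14\varepsilon^2\|\varphi_\rho\|_2^2\qquad(\rho\ge R_0). \tag{6}
$$
Moreover,
$$
K_{M_i}\varphi_\rho-\varphi_\rho=(1_\rho\circ M_i)(K_{M_i}\varphi-\varphi)+(1_\rho\circ M_i-1_\rho)\varphi,
$$
and $\int_0^\infty|1_\rho(M_i\xi)-1_\rho(\xi)|\,d\rho/\rho\le4\beta$. Integrating (6) against $d\rho/\rho$ gives
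$$
\frac{\varepsilon^2\log2}{4}\int_{|\xi|\ge2R_0}\varphi^2\le2\log2\;\mathcal D(\varphi)+8r\beta\|\varphi\|_2^2 .
$$
This proves Theorem 3. ∎

## Appendix B. A dimension-free inequality for one SGD step

We return to the notation of Section 3. Associate with $g$ the unitary operator $Uf=(\det A)^{-1/2}f\circ g^{-1}$. In Fourier variables,
$$
\widehat{Uf}(\xi)=(\det A)^{1/2}e(\langle b,\xi\rangle)\hat f(A\xi).
$$

**Proposition 2.** *There are absolute constants $c_0>0$ and $C_1\ge1$ with the following property. If $\eta\Lambda\le c_0$, there is $R<\infty$ such that, for all $f,F\in L^2(\mathbb R^d)$,*
$$
\int\vartheta(\xi)|\hat F(\xi)|^2d\xi\le C_1\big(\mathbb E\|Uf-F\|_2^2+\eta\Lambda\|f\|_2^2\big), \tag{7}
$$
*where $\vartheta(\xi)=\mathbb P(\text{linked and }|\langle X_1,\xi\rangle|\ge R)$.*

*Proof.* Fix a linked draw, together with the signs of the other $B-1$ samples. Put
$$
V=\operatorname{span}(X_1,X_2,X_3),\qquad A_j=P-\tau X_jX_j^\top .
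$$
For $j=2,3$, the matrix
$$
A_1^{-1}A_j=I+\tau A_1^{-1}(X_1X_1^\top-X_jX_j^\top)
$$
fixes $V^\perp$ pointwise. It induces a map $M_j$ on $\mathbb R^d/V^\perp\cong V$, with the same determinant and with $\|M_j-I\|\le2\eta\Lambda$.

*Strong irreducibility.* Let $K_{ij}=\langle X_i,P^{-1}X_j\rangle$, and let $v_1,v_2,v_3$ be the columns of $K^{1/2}$. Use the coordinates $\langle X_j,\xi\rangle$ on the quotient and conjugate by $K^{1/2}$. Then $P^{-1}A_j$ becomes the positive definite matrix $r_j=I-\tau v_jv_j^\top$, and $M_j$ becomes $r_1^{-1}r_j$.

Each $r_1^{-1}r_j$ is diagonalizable with positive eigenvalues, so it has the same invariant subspaces as its positive powers. It therefore suffices to exclude a common invariant line or plane in $\mathbb C^3$.

Either would give $w\ne0$ with $r_1w,r_2w,r_3w$ proportional. For a plane $W$, take $w$ in the annihilator of $r_1W=r_2W=r_3W$ and use symmetry.

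Put $a_j=v_j^\top w$. The vectors $a_1v_1-a_2v_2$ and $a_1v_1-a_3v_3$ are then linearly dependent. Since the $v_j$ form a basis, exactly one $a_j$ is nonzero. For that $j$, the vector $w-\tau a_jv_j$ is proportional to $w$, so $v_j$ is proportional to $w$. Thus $v_j$ is orthogonal to the other two vectors, which contradicts $K_{12}K_{13}\ne0$.

*Application of Theorem 3.* Let $U_{j,\pm}$ be the operators obtained by completing the batch with the sample $X_j$ and the sign $\pm$. Put
$$
D=\sum_{j,\pm}\|U_{j,\pm}f-F\|_2^2 .
$$
The function $\varphi_j=|\widehat{U_{j,\pm}f}|$ does not depend on the sign, and $\varphi_j=K_{A_1^{-1}A_j}\varphi_1$. Put $u=2\tau\sigma X_1$. Using $|e(y)-1|\ge4\|y\|_{\mathbb Z}$, we have
$$
\|\varphi_j-\varphi_1\|_2^2\le2D,\qquad 16\int\|\langle u,\xi\rangle\|_{\mathbb Z}^2\,\varphi_1^2\le\|U_{1,+}f-U_{1,-}f\|_2^2\le2D .
$$
For $v\in V$, let $\varphi(v)=\|\varphi_1(v+\cdot)\|_{L^2(V^\perp)}$. The same operation sends $\varphi_j$ to $K_{M_j}\varphi$, and it does not increase $L^2$ distances. Theorem 3, with $k=3$ and $r=2$, gives
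$$
\int_{|\langle X_1,\xi\rangle|\ge R}\varphi_1^2\le C\big(D+\eta\Lambda\|f\|_2^2\big)
$$
with $C$ absolute.

Since $\|\varphi_1-|\hat F|\|_2^2\le D$, the same bound holds for $|\hat F|^2$, with a larger absolute constant. There are finitely many draws, so one $R$ serves for all. Average over draws and use $\mathbb ED=6\,\mathbb E\|Uf-F\|_2^2$. ∎

## Appendix C. Proof of Theorem 1

Throughout, $c$ is a sufficiently small absolute constant. Constants written $C$ may depend on the problem.

### C.1 High frequencies

There is $R_1$ such that $\vartheta(\xi)\ge\theta$ for $|\xi|\ge R_1$. Indeed, near any unit vector $\xi_0$, the inner products $\langle x_i,\xi\rangle$ that are nonzero at $\xi_0$ stay bounded away from zero, and the sphere is compact.

Put $\mathcal U=\mathbb EU$. Suppose that $\hat f$ is supported in $\{|\xi|\ge R_1\}$. Then so is $\widehat{\mathcal Uf}$, because $|A\xi|\le|\xi|$. Apply (7) with $F=\mathcal Uf$, and use
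$$
\mathbb E\|Uf-\mathcal Uf\|_2^2=\|f\|_2^2-\|\mathcal Uf\|_2^2 .
$$
With $c_1=1/(8C_1)$, this gives
$$
\|\mathcal Uf\|_2\le\Big(\frac{1+\eta\Lambda}{1+\theta/C_1}\Big)^{1/2}\|f\|_2\le(1-c_1\theta)\|f\|_2. \tag{8}
$$

Given $p$, define $f$ by $\hat f=|\xi|^s\hat p$. Then
$$
|\xi|^s\widehat{\mathcal Pp}(\xi)=\mathbb E\Big[(\det A)^{-1/2}\frac{|\xi|^s}{|A\xi|^s}\,\widehat{Uf}(\xi)\Big].
$$
By (1), the multiplier lies between $1$ and $(1-\eta\Lambda)^{-s-1/2}\le1+c_1\theta/2$. Splitting $\hat f$ at $R_1$ and using (8), we obtain
$$
\big\||\xi|^s\widehat{\mathcal Pp}\big\|_2\le(1-c_1\theta/2)\big\||\xi|^s\hat p\big\|_2+R_1^s\|p\|_2. \tag{9}
$$

### C.2 Large parameter values

For a unit vector $w$, the quantity $\mathbb E|Aw|^j$ decreases to $\mathbb P(Hw=0)\le1-\theta$ as $j\to\infty$. By compactness, there is $j_0$ such that
$$
\mathbb E|Aw|^j\le(1-\theta/2)|w|^j\qquad(j\ge j_0,\ w\in\mathbb R^d). \tag{10}
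$$
Take $\ell>j_0+d/2$. By Jensen's inequality, (1) and (10),
$$
\big\||w|^\ell\mathcal Pp\big\|_2^2\le\int|p|^2\,\mathbb E\frac{|g(w)|^{2\ell}}{\det A}\,dw\le(1-\theta/4)\big\||w|^\ell p\big\|_2^2+C\|p\|_2^2 .
$$
Together with (9), this gives the Lasota–Yorke inequality
$$
\|\mathcal Pp\|_{\mathcal H}\le(1-c\theta)\|p\|_{\mathcal H}+C\|p\|_2 .
$$

The embedding $\mathcal H^{s,\ell}\to L^2$ is compact. If $\Pi_n$ are finite-rank orthogonal projections increasing to the identity, it follows that $\|\mathcal P(I-\Pi_n)\|\le1-c\theta+o(1)$. This proves assertion 1. The same argument applies on every closed invariant subspace.

### C.3 The remaining spectrum

Moments of order at most $j_0$ are continuous functionals on $\mathcal H^{s,\ell}$. Let $\mathcal H_0$ be the closed invariant subspace on which all moments of order less than $j_0$ vanish.

For $p\in\mathcal H_0$, Taylor's formula gives $|\hat p(\xi)|\le C|\xi|^{j_0}$. Iterating $|\widehat{\mathcal Pp}(\xi)|\le\mathbb E|\hat p(A\xi)|$ and using (10), we get
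$$
|\widehat{\mathcal P^tp}(\xi)|\le C(1-\theta/2)^t|\xi|^{j_0}.
$$
So $\mathcal P$ has no eigenvalue of modulus greater than $1-\theta/2$ on $\mathcal H_0$. Spectrum outside the essential spectral radius consists of eigenvalues. Hence the spectral radius on $\mathcal H_0$ is at most $1-c\theta$.

The moment tensors identify $\mathcal H^{s,\ell}/\mathcal H_0$ with $\bigoplus_{j<j_0}\operatorname{Sym}^j\mathbb C^d$. There $\mathcal P$ is block triangular, with diagonal blocks $\mathsf S_j$.

For $j\ge j_0$, the tensors $w^{\otimes j}$ span $\operatorname{Sym}^j$, and (10) gives $|\mathsf S_j^tw^{\otimes j}|\le(1-\theta/2)^t|w|^j$. These blocks therefore have no spectrum outside the disc of radius $1-c\theta$. This proves assertion 2.

Finally, $\mathsf S_1$ is symmetric, with norm $1-\eta\lambda_{\min}>1-c\theta$. By (1),
$$
A\otimes A\preceq A\otimes I-\tfrac\eta2\,I\otimes H ,
$$
so $\|\mathsf S_j\|\le1-\frac32\eta\lambda_{\min}$ for $j\ge2$. Thus $1$ is a simple eigenvalue of $\mathcal P$. The next eigenvalue is $1-\eta\lambda_{\min}$, and it has no Jordan block.

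Therefore $\mathcal P^tp_0$ converges at the stated rate. Since $\mathcal H^{s,\ell}$ embeds in $L^1$, the limit is a stationary probability density. This proves assertion 3. ∎

## Appendix D. Proof of Theorem 2

### D.1 Regularity in one direction

Start SGD from a Gaussian density. Each $p_t$ is a finite Gaussian mixture, and the second moments are bounded. So the differential entropies $\mathsf h(p_t)$ are finite and bounded above.

Put $f_t=\sqrt{p_t}$. Relative entropy dominates squared Hellinger distance, so
$$
\mathsf h(p_{t+1})-\mathsf h(p_t)-\mathbb E\log\det A=\mathbb E\,\mathrm{KL}(g_*p_t\,\|\,p_{t+1})\ge\mathbb E\|Uf_t-f_{t+1}\|_2^2 .
$$
Since $-\log\det A\le2\eta\Lambda$, the right side is at most $3\eta\Lambda$ for infinitely many $t$. For these $t$, (7) gives
$$
\int\vartheta\,|\hat f_{t+1}|^2\le4C_1\eta\Lambda\le\theta_*/4 .
$$

The function $\vartheta/\theta_*$ is a convex combination of the indicators of the sets $\{|\langle x_i,\xi\rangle|\ge R\}$. So there is one input $x$ such that, along a subsequence,
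$$
\int_{|\langle x,\xi\rangle|\ge R}|\hat f_t|^2\le1/4 .
$$
For $|a|\le1/(10R)$, Plancherel's theorem gives
$$
\langle f_t(\cdot-ax),f_t\rangle\ge\tfrac34\cos(\pi/5)-\tfrac14\ge\tfrac13 .
$$
By Cauchy–Schwarz, $\|p_t(\cdot-ax)-p_t\|_1\le2\sqrt{8/9}$. By weak lower semicontinuity, the same bound holds for $\mu$.

Average over $a$. We find that $\mu$ is not singular with respect to its convolution with the uniform measure on a segment parallel to $x$.

### D.2 From one direction to all directions

Call a finite measure *$u$-continuous* if its translates by $au$ converge to it in total variation as $a\to0$. This property survives sums, total variation limits and multiplication by bounded Lipschitz functions. It therefore passes to every finite measure that is absolutely continuous with respect to the given one.

Consequently $\mu$ has a largest $u$-continuous part, of the form $\mu|_{S_u}$. For any $\mu'\ll\mu$, the corresponding part is $\mu'|_{S_u}$. The convolution in D.1 is $x$-continuous, so $\mu(S_x)>0$.

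Let $\mathcal V$ be the countable orbit of $x$ under the group generated by the possible matrices $A$. Define
$$
E(w)=\operatorname{span}\{u\in\mathcal V:\ w\in S_u\}.
$$
Every update map satisfies $g_*\mu\ll\mu$. The $u$-continuous part of $g_*\mu$ is thus both $(g_*\mu)|_{S_u}$ and $g_*(\mu|_{S_{A^{-1}u}})$. Hence $E(g(w))=AE(w)$ for $\mu$-almost every $w$. In particular, the law of $E$ under $\mu$ is stationary.

The matrices $A$ generate a strongly irreducible group on $\mathbb R^d$. To see this, note that they include every $I-\eta x_ix_i^\top$. A subspace with a finite orbit is preserved by a power of each of these. It therefore either contains $x_i$ or is orthogonal to $x_i$, for every $i$. By the hypothesis on the inputs, it is $\{0\}$ or $\mathbb R^d$.

We now use a lemma of Furstenberg: a stationary measure on projective space for a strongly irreducible random matrix gives zero mass to every proper projective subspace (Bougerol and Lacroix, 1985, Chapter III).

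Suppose that $\mu(\dim E=j)>0$ for some $0<j<d$. Consider pairs $(E,\mathfrak l)$ in which $\dim E=j$ and $\mathfrak l$ is a line orthogonal to $E$. They form a compact space, on which $A$ acts by $(E,\mathfrak l)\mapsto(AE,A^{-1}\mathfrak l)$.

By Cesàro averaging, the conditional law of $E$ lifts to a stationary measure on this space. Furstenberg's lemma shows that $\mathfrak l\subset x^\perp$ has probability zero. Since $x\in E$ implies $\mathfrak l\subset x^\perp$, we conclude that
$$
\mu\{w:\ x\in E(w)\ne\mathbb R^d\}=0 .
$$

As $\mu(S_x)>0$, we have $E=\mathbb R^d$ with positive probability. So there is a basis $u_1,\dots,u_d$ in $\mathcal V$ with $\mu(S_{u_1}\cap\dots\cap S_{u_d})>0$. The restriction of $\mu$ to this set is continuous under all translations. It is therefore a total variation limit of its mollifications, and hence absolutely continuous.

Thus the absolutely continuous part of $\mu$ is nonzero. The update maps are invertible and affine, so this part is itself stationary. By uniqueness it is all of $\mu$. ∎
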